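# Integral Multicommodity Multiroute Flows: An Approximate Max-Flow Min-Cut Theorem for Undirected Networks of Uniform Capacity $u\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network with several source-sink pairs and a positive integer $m$. An $m$-route is a set of $m$ edge-disjoint paths joining one pair. An $m$-route multicut is a set of edges meeting every $m$-route. We prove that, if all edges have the same integer capacity $u\ge2$, the minimum capacity of a multicut exceeds the maximum value of an *integral* $m$-route flow by a factor of at most $m$ times a polylogarithm. The factor $m$ is necessary, and the statement is false for $u=1$. With $m^2$ in place of $m$, the flow and the multicut can be found in randomized polynomial time. We prove the same bounds for vertex-disjoint routes when every vertex has capacity two. This extends the congestion-two routing theorem of Chuzhoy and Li from single paths to $m$-routes for every $m$.

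**Keywords** multiroute flow, multicommodity flow, augmenting path, disjoint paths, max-flow min-cut

## 1 Introduction

**The Problem:** A unit of traffic survives $m-1$ link failures if it is sent along $m$ disjoint paths at once. For one commodity, such flows are well understood. Kishimoto [19] proved a max-flow min-cut theorem for them, and Aggarwal and Orlin [1] improved his algorithm. Du and Chandrasekaran [13] gave an augmenting-path algorithm, intended as a basis for more general problems, including the one with two commodities. We study any number of commodities, and we require each unit of traffic to use one fixed set of $m$ paths.

**Definition 1.1** *Let $G=(V,E)$ be an undirected network, possibly with parallel edges, with integer capacities $u_e$ and pairs $(s_1,t_1),\dots,(s_r,t_r)$, where $s_i\ne t_i$.*

(1) *An **$m$-route** is a set of $m$ edge-disjoint $s_i$-$t_i$ paths, for some $i$.*

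(2) *An **integral flow** gives nonnegative integer weights to the $m$-routes, so that the routes containing an edge $e$ have total weight at most $u_e$. Its **value** is the total weight.*

(3) *An **$m$-route multicut** is a set $Z\subseteq E$ that meets every $m$-route.*

With $\mathcal P$ denoting the set of $m$-routes, the problem is

$$\max \sum_{p\in\mathcal P}x_p \tag{1}$$

$$\sum_{p\ni e}x_p\le u_e,\qquad \forall e\in E \tag{2}$$

$$x_p\in\{0,1,2,\dots\},\qquad \forall p\in\mathcal P. \tag{3}$$

The capacity of any multicut bounds (1) from above. We ask how good this bound is. Logarithms are to base two.

**Previous Work:** For $m=1$, Garg, Vazirani and Yannakakis [15] showed that the minimum multicut is within $O(\log r)$ of the maximum *fractional* flow. Integral flows are much harder to construct. Chuzhoy [8] obtained a polylogarithmic ratio with constant congestion, and Chuzhoy and Li [10] reduced the congestion to two. Chekuri and Ene [5] obtained constant congestion for vertex capacities, and congestion two was later announced by Chekuri and Chuzhoy.

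For $m\ge2$, approximate duality has been studied for fractional flows. Bruhn et al. [3] treat a single source with uniform capacities. Kolman and Scheideler [20] treat $m\le3$ with general capacities. Chuzhoy et al. [11] and Guruganesh, Sanità and Swamy [17] approximate the multicut for general $m$ and uniform capacities.

The integral problem was studied by Bagchi et al. [2]. Their ratio depends on the flow number of the network, which can be polynomially large. Randomized rounding of multiroute flows gives congestion $O(\log n/\log\log n)$ on $n$ vertices [6]. To our knowledge, for $m\ge2$ and constant capacity, only ratios polynomial in the size of the network were known for general graphs.

The theorem of [10] cannot simply be applied to $m$ copies of each pair. It may route only some of the copies. It may also send two copies through the same edge, which destroys the protection.

**New Results:** In the following statements $c$ is an absolute constant and $m\ge1$ is arbitrary.

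**Theorem 1.2** *Suppose that $G$ is undirected and all edges have the same integer capacity $u\ge2$. Then there are an integral flow, of some value $F$, and an $m$-route multicut $Z$ such that*

$$F\le u|Z|\le c\,mF\log^c(2+mF/u).$$

*With $m^2F$ in place of the leading factor $mF$, they can be found in expected polynomial time.*

We derive this from a statement about vertices. A **vertex $m$-route** is a set of $m$ internally vertex-disjoint $s_i$-$t_i$ paths. Its vertices include $s_i$ and $t_i$.

**Theorem 1.3** *In every undirected graph with source-sink pairs there are, for some $k\ge0$,*

(i) *vertex $m$-routes for $k$ distinct pairs, with each vertex in at most two of them, and*

(ii) *a set of at most $c\,mk\log^c(2+mk)$ vertices meeting every vertex $m$-route.*

*With $m^2k$ in place of the leading factor $mk$, they can be found in expected polynomial time.*

**Corollary 1.4** *Consider the problem of giving $m$-routes to as many distinct pairs as possible in an undirected graph, using each edge at most twice. It has a randomized $O(m^2\log^c n)$-approximation algorithm, where $n$ is the input size. The same holds for vertex $m$-routes using each vertex at most twice.*

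The bounds of order $m$ are optimal up to the polylogarithmic factor (Section 4.3). For unequal capacities of at least two, Theorem 1.2 applies only with the further loss $u_{\max}/u_{\min}$.

As in [13], we augment a flow and extract disjoint paths only at the end. Each commodity receives a private region, in which it augments in half units. Whenever an augmenting path would leave the region, we enlarge the region and try to open a new exit. We show that $O(m)$ exits suffice. The exits are then joined outside all the regions by paths of congestion two. Each such path carries half a unit, so two of them may share a vertex without harming the commodity's connectivity.

The paths outside the regions are built by the method of [8, 10, 22], starting from a theorem of Chekuri and Chuzhoy [4]. The decomposition in Section 2 follows [7], and our small separations are modelled on tangles [23]. The main new ingredient is the augmentation of Section 3.

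Section 2 collects facts about separations. Section 3 presents the algorithm. Section 4 proves the results above and gives examples, and Section 5 concludes.

## 2 Separations and Routable Sets

Until Section 4.2, a *route* is a vertex $m$-route, a *transversal* is a vertex set meeting all routes, and *disjoint* means vertex-disjoint. We assume that no $s_i$ is adjacent to $t_i$. To arrange this, subdivide every edge. A subdividing vertex in a transversal can afterwards be replaced by a neighbor.

**Definition 2.1** *Let $X\subseteq V$.*

(1) *A **separation** is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its **separator** is $S=A\cap B$ and its **order** is $|S|$. We write $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$.*

(2) *A **uniform flow** on $X$ sends $1/|X|$ units from each vertex of $X$ to each vertex of $X$, including itself. The **load** of a vertex is the total flow on paths containing it. The set $X$ is **$\rho$-routable** if it has a uniform flow with all loads at most $\rho$.*

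(3) *A separation is **small** for $X$ if $|A\cap X|\le|X|/2$.*

Routability can be tested by linear programming. If $X$ is $\rho$-routable, the $|A\cap X||B\cap X|/|X|$ units sent from $A\cap X$ to $B\cap X$ all meet $S$. Therefore

$$\min\{|A\cap X|,|B\cap X|\}\le2\rho|S|. \tag{4}$$

For a small separation the minimum is $|A\cap X|$.

We use Menger's theorem in the following form. If $(A,B)\le(A',B')$ have separators $S$ and $S'$, then the maximum number of disjoint $S$-$S'$ paths in $G[B\cap A']$ equals the minimum order of a separation between the two.

**Theorem 2.2** *(Leighton and Rao [21]; Feige, Hajiaghayi and Lee [14]) There are a constant $c_0\ge1$ and a polynomial algorithm that, given $\rho>0$ and $X$ with $|X|\ge2$, either shows that $X$ is $\rho$-routable or finds a separation with*

$$|S|<\frac{c_0\log|X|}{\rho}\min\{|A\cap X|,|B\cap X|\}.$$

**Lemma 2.3** *Let $|X|\ge2$ and $\rho=16c_0\log^2|X|$. In polynomial time we can delete at most $|X|/8$ vertices and divide the rest into parts, with no edges between parts, so that $X\cap C$ is $\rho$-routable in $G[C]$ for every part $C$.*

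**Lemma 2.4** *Let $X$ be $\rho$-routable, and let $(A,B)$ be small with $24\rho|S|\le|X|$. In polynomial time we can find $W\subseteq X\setminus A$ with $|W|\ge|X|/2$ that is $4\rho$-routable in $G-A$.*

**Proof:** See Appendix A for both lemmas. □

## 3 Augmenting-Path Algorithm

Section 3.1 shows how to enlarge a region while keeping its exits connected to the outside. Section 3.2 shows that a suitably placed new exit increases the flow. Section 3.3 gives the main algorithm.

### 3.1 Growing a Separation

Fix a set $X$ and a number $\varepsilon\ge0$, and put

$$f(A,B)=|A\cap B|+\varepsilon|A\cap X|.$$

A small separation is **tight** if no small separation above it has a lower value of $f$. We maintain a tight separation $(A,B)$ together with $|S|$ disjoint paths in $G[A]$, one ending at each vertex of $S$. These paths are called **tails**.

**Procedure GROW$(v)$**

**Input:** A tight separation with its tails, and a vertex $v\notin A$ such that $(A\cup\{v\},B)$ is small.

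**Output:** A larger tight separation with its tails, replacing the given one.

**Step 1.** Choose $(A',B')$ minimizing $f$ among the small separations $(A',B')\ge(A\cup\{v\},B)$. Let $S'$ be its separator.

**Step 2.** If $G[B\cap A']$ contains $|S'|$ disjoint $S$-$S'$ paths, choose such paths, each meeting $S$ only in its first vertex. Otherwise do the same with $S\cup\{v\}$ in place of $S$.

**Step 3.** Append each path starting in $S$ to the tail ending there. A path starting at $v$ becomes a **new tail**. An old tail at whose end no path starts is **lost**, and is discarded. ■

**Lemma 3.1** *GROW is well defined and returns a tight separation with tails. Every vertex that it adds to a tail, old or new, lies in $A'\setminus A$. It loses at most $\varepsilon|X\cap(A'\setminus A)|$ tails.*

**Proof:** Tightness follows from Step 1. A separation between $(A\cup\{v\},B)$ and $(A',B')$ is small, and its first side contains no more of $X$ than $A'$ does. By Step 1, its order is at least $|S'|$. Menger's theorem therefore provides the paths of Step 2. Apart from first vertices in $S$, they lie in $(B\cap A')\setminus S=A'\setminus A$, so the tails remain disjoint.

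Let $p$ be the maximum number of disjoint $S$-$S'$ paths in $G[B\cap A']$. Either $p=|S'|$ or $p=|S'|-1$, and in both cases exactly $p$ old tails continue. Some separation $(A'',B'')$ between $(A,B)$ and $(A',B')$ has order $p$. Since $(A,B)$ is tight,

$$|S|-p\le\varepsilon|X\cap(A''\setminus A)|\le\varepsilon|X\cap(A'\setminus A)|.\qquad\square$$

### 3.2 Augmenting by Half a Unit

Let $D\subseteq A$, and designate some tails contained in $D$ as **own** tails. Form a network $N$ from $G[D]$ by adding a **hub** $z$, joined to the end of each own tail by an edge of capacity $1/2$.

We consider flows from a source $s$ to a set of sinks that includes $z$. The source is either a vertex of $D$ or an extra vertex with neighbors in $D$. It is not adjacent to any sink other than $z$. The source, the sinks and the edges not at $z$ have infinite capacity. All other vertices have capacity one.

Split each vertex of capacity one into an entry and an exit copy in the usual way, and take a half-integral maximum flow, of value $\Phi$. Let $Y$ consist of $s$ and the vertices whose exit copies are reachable from $s$ in the residual network. Let $Q$ be the set of neighbors of $Y$ in $D\setminus Y$. No sink belongs to $Q$, since the flow is maximum. Every vertex of $Q$ contributes one to the minimum cut defined by reachability. Hence

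$$|Q|\le\Phi. \tag{5}$$

After a call to GROW, we add $A'\setminus A$ to $D$, regard a new tail as own, and form $N$ again.

**Lemma 3.2** *Suppose that GROW$(v)$ loses no own tail. Then $\Phi$ does not decrease. If $v$ has a neighbor in $Y$ and a new tail is created, then $\Phi$ increases by at least $1/2$.*

**Proof:** Flow that used a hub edge now follows the extension of the corresponding tail and then its new hub edge. By Lemma 3.1, the extensions are disjoint and add only vertices outside the old $D$. So this flow is feasible.

For the second claim, let $y\in Y$ be adjacent to $v$. Push half a unit along a residual path from $s$ to $y$, then to $v$, along the new tail, and into $z$. The residual path does not use $z$, and the new tail is disjoint from the old $D$ and from the extensions. So the result is feasible. □

### 3.3 Main Algorithm

The following theorem is used to join the tails at the end.

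**Theorem 3.3** *There is a constant $\kappa_0$ with the following property. Let $H$ be a subgraph of $G$, and let $W$ be $4\rho$-routable in $H$, where $\rho\ge\max\{2,\log|W|\}$. Let $b$ be a positive integer with $|W|\ge\rho^{\kappa_0}b$. Then there is a set $T\subseteq V(H)$ such that:*

(i) *$H$ contains more than $3\rho b$ disjoint $W$-$T$ paths.*

(ii) *Take at most $b$ disjoint paths ending in $T$, each with its first vertex outside $H$ and all other vertices in $H$. For any pairing of their first vertices, the pairs can be joined by paths whose inner vertices lie in $H$, with each vertex on at most two of these paths.*

*A randomized polynomial algorithm finds such a set with probability at least $1/2$. When it succeeds, the paths in (ii) can be found in expected polynomial time.*

**Proof:** See Appendices B and C. □

**Algorithm PACK**

**Input:** A graph with source-sink pairs, a $\rho$-routable transversal $X$, and a positive integer $q$.

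**Output:** A transversal of size at most $|X|/4$, or at least $q/2$ routes.

**Step 0.** (Initialization) Let $b=6mq$, $\varepsilon=1/(24\rho m)$, $(A,B)=(\emptyset,V)$ and $j=1$.

**Step 1.** If $G-A$ contains no route, output $S\cup(X\cap A)$ and stop. Otherwise choose a route $R$ in $G-A$, with ends $s,t$, and begin round $j$. The set $D=D_j$ consists of the vertices added to $A$ in this round, and the own tails are those created in this round. If an own tail is lost, the round ends at once and we go to Step 3. Call GROW$(s)$, and then GROW$(t)$ if $t\notin A$.

**Step 2.** While the maximum flow in $N$ from $s$ to $\{t,z\}$ is less than $m$, do the following. Compute $Y$ and $Q$, choose a path of $R$ avoiding $Q$, and call GROW$(v)$ for its first vertex $v\notin Y$. Then repeat this loop with $s$ and $t$ exchanged. Let $N_j$ be the resulting network.

**Step 3.** If $j<q$, increase $j$ by one and go to Step 1.

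**Step 4.** Obtain $W$ from Lemma 2.4, and $T$ from Theorem 3.3 with $H=G-A$. Find a maximum family of disjoint $S$-$T$ paths in $G[B]$, each meeting $S$ only in its first vertex. A tail at whose end no such path starts is lost. Call a round **successful** if none of its tails has ever been lost.

**Step 5.** For each successful round $j$, find $2m$ paths from $s$ to $t$ in $N_j$ that form a feasible flow when each carries half a unit. Each such path through $z$ uses the hub edges of two tails. Pair the present ends of these two tails. Join all these pairs, over all successful rounds, by Theorem 3.3(ii).

**Step 6.** For each successful round $j$, output a route in the union of $G[D_j]$, the tails of that round, and the paths joining them. ■

**Theorem 3.4** *Let $\kappa=\max\{\kappa_0+4,11\}$ and $\rho\ge\max\{2,\log|X|\}$. If $|X|\ge\rho^\kappa mq$, then PACK returns either a transversal of size at most $|X|/4$, or routes for at least $q/2$ distinct pairs with each vertex in at most two of them. If $|X|\ge\rho^\kappa m^2q$, it can be implemented in expected polynomial time.*

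**Proof:** *The steps are well defined.* In Step 2, inequality (5) gives $|Q|<m$, and $s,t\notin Q$. So some path of $R$ avoids $Q$. It starts in $Y$ and ends at a sink, so $v$ exists. We have $v\notin D_j$, since otherwise $v\in Q$. As $R$ avoids the regions of earlier rounds, $v\notin A$.

By Lemma 3.2, each loop of Step 2 creates at most $2m$ tails. Thus a round creates at most $4m+2\le6m$ tails, and $|S|\le b$ throughout. By (4), $|A\cap X|\le2\rho b$. Our hypothesis gives $24\rho b\le|X|$ and $|X|/2\ge\rho^{\kappa_0}b$. So $(A\cup\{v\},B)$ is always small, and Lemma 2.4 and Theorem 3.3 apply.

*Stopping in Step 1.* Here every route meets $A$. A route is connected, so if it avoids $S$ it lies inside $A$ and meets $X\cap A$. The output is therefore a transversal, of size at most $b+2\rho b\le|X|/4$.

*At least $q/2$ rounds are successful.* Let $p\le b$ be the number of paths found in Step 4. By Menger's theorem there is a separation $(A'',B'')\ge(A,B)$ of order $p$ with $T\subseteq B''$. More than $3\rho b-b\ge2\rho b$ of the paths in Theorem 3.3(i) avoid its separator, and these lie in $B''$. Hence $|B''\cap X|>2\rho b$.

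By (4), $|A''\cap X|\le2\rho b$, so $(A'',B'')$ is small. Tightness shows that Step 4 loses at most $\varepsilon|X\cap(A''\setminus A)|$ tails. Adding the bounds of Lemma 3.1, the total number of lost tails is at most

$$\varepsilon|X\cap A''|\le2\varepsilon\rho b=q/2.$$

Each lost tail spoils only one round.

*Each successful round yields a route.* By Step 2 and Lemma 3.2, $N_j$ has a flow of value $m$ from $s$ to $\{t,z\}$, and one from $t$ to $\{s,z\}$. A finite cut separating $s$ from $t$ separates at least one of them from $z$, so it has capacity at least $m$. All capacities are multiples of $1/2$, so the $2m$ paths of Step 5 exist. Each hub edge lies on at most one of them.

Replace each passage through $z$ by the later extensions of the two tails and the path joining their ends. This gives $2m$ walks from $s$ to $t$ in $G$. A vertex other than $s,t$ lies on at most two of them, for the following reasons.

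- A vertex of $D_j$ has capacity one in $N_j$. Neither later extensions nor joining paths add a vertex of $D_j$ to a walk.
- A vertex of $A\setminus D_j$ lies on at most one tail, and each tail is extended by at most one walk.
- A vertex outside $A$ lies on at most two joining paths.

So at least $m$ vertices are needed to separate $s$ from $t$ in the union of the walks. Menger's theorem gives the route of Step 6.

*The routes have congestion two.* A vertex of $A$ lies in one set $D_j$ and on at most one surviving tail. A vertex outside $A$ lies on at most two joining paths. The pairs are distinct, because each round puts its terminals into $A$.

*Running time.* Each call to GROW enlarges $A$, so there are at most $|V|$ calls. Minimizing $f$ over *all* separations above $(A\cup\{v\},B)$ is a minimum cut problem. Suppose that $|X|\ge\rho^\kappa m^2q$. Then a separation that is not small has

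$$f>\varepsilon|X|/2>2(b+1)\ge f(A\cup\{v\},B).$$

So the unrestricted minimizer is small, and GROW is polynomial. Finally, the output of Steps 4–6 can be checked, and we repeat these steps if the randomized construction of $T$ has failed. □

## 4 The Max-Flow Min-Cut Theorems

### 4.1 Vertex-Disjoint Routes

**Proof of Theorem 1.3:** Let $M=m$ for the existence statement and $M=m^2$ for the algorithm. We may assume that a route exists. We maintain a transversal $X$, initially $V$. If $|X|=1$, any one route completes the proof. Otherwise apply Lemma 2.3, and put $L=\rho^\kappa M$. For each part $C$, the set $X\cap C$ is a transversal of $G[C]$. Write $x_C=|X\cap C|$ and proceed as follows.

- If $G[C]$ has no route, take no routes and the empty transversal.
- If it has a route and $x_C<L$, take one route and keep $X\cap C$.
- Otherwise run PACK with $q=\lfloor x_C/L\rfloor$. If it returns a transversal, take that transversal and no routes. If it returns routes, take them and keep $X\cap C$.

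If $k_C$ routes are taken, the transversal of $G[C]$ has size at most $x_C/4+4Lk_C$. Let $k=\sum_Ck_C$. The parts are disjoint, so these $k$ routes satisfy (i).

A route avoiding the deleted vertices lies in one part. So the deleted vertices and the transversals of the parts form a transversal of $G$, of size at most

$$\tfrac38|X|+4Lk.$$

If $|X|>32Lk$, this is less than $|X|/2$, and we repeat with the new transversal. Otherwise $|X|=O(Mk\log^{2\kappa}|X|)$. This implies $\log|X|=O(\log(2+mk))$, and (ii) follows. □

### 4.2 Edge-Disjoint Routes

**Proof of Theorem 1.2:** Start with the line graph of $G$. For each $i$, add $|E|+1$ new source-sink pairs. Each new source is adjacent to all edges at $s_i$, and each new sink to all edges at $t_i$. Call this graph $G'$.

An $m$-route of $G$ gives a vertex $m$-route of $G'$ for each copy of its pair, with the edges of the route as inner vertices. Conversely, take a vertex $m$-route of $G'$. The neighborhood of each new vertex is a clique, so new vertices inside its paths can be skipped. Each path then gives a connected edge set of $G$ containing an $s_i$-$t_i$ path. These $m$ edge sets are disjoint.

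Apply Theorem 1.3 to $G'$, obtaining $k$ routes and a transversal $X$. If $|X|>|E|$, let $Z=E$. Otherwise each pair has a copy whose terminals avoid $X$, so $Z=X\cap E$ is a multicut. In both cases $|Z|\le|X|$.

Give each of the $k$ resulting $m$-routes of $G$ the weight $\lfloor u/2\rfloor$. This is an integral flow of value $F\ge ku/3$, and the bound follows. □

**Proof of Corollary 1.4:** In the vertex case, every feasible solution has at most $2|X|$ routes. In the edge case, use $G'$ with one copy of each pair. Then each edge in $X$ accounts for at most two routes of a feasible solution, and each new vertex in $X$ for at most one. □

### 4.3 Counterexamples to Stronger Statements

**The factor $m$ is necessary.** Join one pair by $2m$ parallel edges. Every flow has $F\le2u$, while every multicut has at least $m+1$ edges. So $u|Z|>mF/2$. For Theorem 1.3, take the complete graph on $2m$ vertices with all pairs as commodities. Every route has at least $m+1$ vertices, so $k\le3$. Any $m+1$ vertices contain a route, so a transversal has at least $m$ vertices. Disjoint copies give examples with arbitrarily large flows.

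**The other restrictions.** The following obstacles are known already for $m=1$. A logarithmic factor is necessary even for fractional flows [15]. For $u=1$, there are walls with $r$ pairs, maximum integral flow one, and minimum multicut $\Omega(r)$ [16]. In directed networks, the ratio can be polynomial in the size of the network [9].

## 5 Conclusions

In undirected networks of uniform capacity at least two, integral multicommodity $m$-route flows and $m$-route multicuts agree up to a factor of $m$ times a polylogarithm. The proof augments each commodity in half units inside a private region with $O(m)$ exits.

Two questions remain open. First, our polynomial algorithm loses $m^2$ where the existence theorem loses $m$. The extra factor is needed only to implement Step 1 of GROW by a minimum cut computation. Second, we do not know whether the dependence on $u_{\max}/u_{\min}$ can be removed. For $m\ge2$, an edge of large capacity cannot be replaced by parallel edges, since this creates new $m$-routes.

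## APPENDIX A

**Proof of Lemma 2.3:** Start with the single part $V$, and let $\gamma=1/(16\log|X|)$. A part with at most one vertex of $X$ has the required property. If a part $C$ does not, Theorem 2.2 gives a separation of $G[C]$ with $|A\cap X|\le|B\cap X|$ and $|S|<\gamma|A\cap X|$. Delete $S$, and replace $C$ by $A\setminus B$ and $B\setminus A$.

The set $X\cap(A\setminus B)$ has at least $|A\cap X|/2>0$ elements and at most $|X\cap C|/2$. Charge $|S|$ to these elements, at most $2\gamma$ to each. An element is charged at most $\log|X|$ times, so at most $|X|/8$ vertices are deleted. □

**Proof of Lemma 2.4:** Take a uniform flow on $X$ with loads at most $\rho$, and discard the paths meeting $A$. Each of them meets $S$ or starts in $A\cap X$. By (4), the amount discarded is at most $3\rho|S|\le|X|/8$. Let $W$ consist of the vertices that retain at least $3/4$ of their outgoing unit. Then $|W|\ge|X|/2$ and $W\cap A=\emptyset$.

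Let $g(a,y)\le1/|X|$ be the retained flow from $a$ to $y$. For $a,a'\in W$,

$$\sum_{y\in X}\min\{g(a,y),g(a',y)\}\ge1/2.$$

Send $1/|W|$ units from $a$ to $a'$ through the vertices $y$, in proportion to these minima. Use the retained $a$-$y$ flow followed by the reverse of the retained $a'$-$y$ flow. The amount sent through $y$ is at most $2\min\{g(a,y),g(a',y)\}/|W|$. Summing over the pairs, each retained flow is used with a factor of at most two in each direction. So all loads are at most $4\rho$. □

## APPENDIX B

A set is *well-linked* in a graph if any two disjoint subsets of it, of the same size $h$, are joined by $h$ disjoint paths. We use the following part of the strong path-of-sets theorem.

**Theorem B.1** *(Chekuri and Chuzhoy [4]) There is a constant $c_1$ with the following property. Let $w,\ell>2$ be integers, and suppose that a graph has treewidth at least $\theta\ge c_1$, where $\theta/\log^{c_1}\theta\ge c_1w\ell^{c_1}$. Then a randomized polynomial algorithm finds, with probability at least $1/2$:*

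- *disjoint vertex sets $C_1,\dots,C_\ell$, called **clusters**;*
- *sets $I_j\subseteq C_j$ of size $w$, each well-linked in the subgraph induced by $C_j$; and*
- *$w$ disjoint paths, called **rails**, each starting in $I_1$ and containing exactly one vertex of every $I_j$.*

The rails are obtained by concatenating the linkages within and between the clusters of the system in [4]. Theorem B.1 does not say where the system lies, so we must show that it is well connected to $W$.

**Proof of Theorem 3.3(i):** Delete vertices outside $W$ from $H$ for as long as $W$ remains $4\rho$-routable. Call the result $H_0$.

A graph of treewidth $\theta$ has a separation of order at most $\theta+1$ with at least $|W|/3$ vertices of $W$ in each side. By (4), $H_0$ has treewidth at least $|W|/(24\rho)-1$. Let $a$ be a sufficiently large constant, and put $w=\lceil\rho^ab\rceil$ and $\ell=\lceil\rho^a\rceil$. If $\kappa_0$ is large in terms of $a$, Theorem B.1 applies to $H_0$. Let $T=I_1$.

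Since $T$ is well-linked, each separation of $H_0$ satisfies

$$\min\{|A\cap T|,|B\cap T|\}=|S\cap T|+\min\{|T\setminus B|,|T\setminus A|\}\le2|S|.$$

By Theorem 2.2, $T$ is $\sigma$-routable in $H_0$, where $\sigma=2c_0\log w\le2c_0\rho$. For the rest of this proof, separations are those of $H_0$, and smallness refers to $T$.

We claim that every small separation with $W\subseteq A$ has order greater than $w/(100\sigma)$. This suffices. A separation with $W\subseteq A$, $T\subseteq B$ and order at most $w/2$ is small. So Menger's theorem gives more than $w/(100\sigma)$ disjoint $W$-$T$ paths, and this exceeds $3\rho b$ when $a$ is large.

Suppose that the claim fails. Let $(A_0,B_0)$ be a small separation with $W\subseteq A_0$ of minimum order $p\le w/(100\sigma)$, and let $S_0$ be its separator. If $p=0$, any vertex of $B_0$ could be deleted, so $p\ge1$. We find a deletable vertex in three stages.

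*Spreading the flow from $S_0$.* Use GROW with $X=T$ and $\varepsilon=0$, so that no tail is ever lost. This is only an existence argument, and its running time does not matter. The separation $(A_0,B_0)$ is tight. Its tails are the single vertices of $S_0$, and all tails are own. Form $N$ with $D=A\cap B_0$, with an extra source $s$ adjacent to $S_0$, and with $z$ as the only sink. Initially $\Phi=p/2$.

While $\Phi<p$, one of the $p$ tails starting in $S_0$ avoids $Q$, by (5). Its end $y$ therefore lies in $Y\cap S$. This vertex has a neighbor $v\notin A$, since otherwise $(A,B\setminus\{y\})$ would contradict tightness. Call GROW$(v)$. By Lemma 3.2, we reach $\Phi=p$ after at most $p$ new tails.

Continue calling GROW on arbitrary vertices outside $A$ until one more tail is created, starting at some vertex $v_0$. The order never exceeds $2p+1\le3p$, so by (4) all these calls are permitted. They must end, since $A$ grows and remains small. Extend the flow along the older tails, as in Lemma 3.2. It avoids $v_0$.

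Now every vertex of $S_0$ sends one unit to $S$ within $(A\cap B_0)\setminus\{v_0\}$. All loads are at most one, and each vertex of $S$ receives at most $1/2$.

*Mixing it on $T$.* By Lemma 2.4, some $T'\subseteq T\setminus A$ with $|T'|\ge w/2$ is $4\sigma$-routable in $H_0-A$. Put $\eta=4|S|/w$. We show that the vertices of $S$ can simultaneously send one unit each to $T'$ within $B$, with loads at most one and with each vertex of $T'$ receiving at most $\eta$.

A cut for this problem is given by a separation $(A',B')\ge(A,B)$, and has capacity $|S'|+\eta|T'\setminus B'|$. If $|S'|<|S|$, then $(A',B')$ is not small, by tightness. In that case (4) gives $|B'\cap T|\le2\sigma|S|\le w/4$, so the capacity is at least $\eta w/4=|S|$. Thus the flow exists. Its paths meet $S$ only at their first vertices, since each vertex of $S$ is saturated by its own supply.

Forward the amounts received at $S$ along this flow, which puts load at most $1/2$ on the vertices outside $A$. Then distribute each amount received in $T'$ evenly over $T'$, using the uniform flow in $H_0-A$. This adds at most $(\eta/2)\cdot4\sigma<1/2$ to those loads.

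We now have unit flows from the vertices of $S_0$ to one common distribution on $T'$. They lie in $B_0\setminus\{v_0\}$, and their total load is at most one at every vertex. In particular, none of them passes through another vertex of $S_0$.

*Rerouting.* Take a uniform flow on $W$ with loads at most $4\rho$. For each path that meets $S_0$ more than once, remove the section between its first vertex $y$ and its last vertex $y'$ in $S_0$. Replace this section by the unit flow from $y$ followed by the reversed unit flow from $y'$, both scaled by the weight of the path.

Loads in $A_0$ do not increase. The removed sections with an end at a given vertex of $S_0$ have total weight at most $4\rho$. So the new loads in $B_0\setminus S_0$ are also at most $4\rho$. The new flow avoids $v_0\notin W$, which contradicts the minimality of $H_0$. □

## APPENDIX C

A multigraph on $n$ vertices is an *expander* if every set $U$ of at most $n/2$ vertices is left by at least $|U|/2$ edges.

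**Theorem C.1** *Let $n\ge2$ be even.*

(i) *(Khandekar, Rao and Vazirani [18]) Consider the game on $n$ points in which, in each round, we name a bisection and an adversary returns a perfect matching across it. There is a randomized polynomial strategy for which, with probability at least $1/2$, the union of the matchings is an expander after $O(\log^2n)$ rounds.*

(ii) *(Rao and Zhou [22]; see also [8]) Given a $d$-regular expander whose $n$ vertices are divided into pairs, we can join $\Omega(n/(d^2\log^2n))$ of the pairs by disjoint paths in polynomial time.*

**Proof of Theorem 3.3(ii):** We use the clusters and rails of Appendix B. Let $\mathcal L$ be the given family of paths, and call their first vertices *terminals*.

We first reroute $\mathcal L$, as in [10, 12]. Suppose that a rail meets $\mathcal L$, but no path of $\mathcal L$ ends at the first vertex of that rail. Let $y$ be the earliest vertex of the rail on $\mathcal L$. Replace the part after $y$ of the path containing $y$ by the part of the rail from $y$ back to $T$. The paths remain disjoint.

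The discarded part ended on a different rail, so it contained an edge belonging to no rail. The number of such edges in $\mathcal L$ therefore decreases, and the process stops. At that point all but at most $b$ rails are disjoint from $\mathcal L$. Call these rails *free*.

Since $I_j$ is well-linked, cluster $C_j$ can match any two disjoint sets of rails of equal size by disjoint paths. Call such paths *rungs*. We use each cluster only once, so all rungs are disjoint. Use $C_1$ to connect the ends of $\mathcal L$ to distinct free rails. In this way every terminal obtains a *home* rail.

We join the pairs in phases. Suppose that $n$ terminals remain. Take $n$ free rails not used before, and match the remaining home rails to them in a new cluster. The new rails inherit the pairing. Play the game of Theorem C.1(i) on them, obtaining each matching from a new cluster. Then apply Theorem C.1(ii). If too few pairs are joined, replay the game in the same clusters.

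Since $\log n\le\rho$, each phase joins a fraction $\rho^{-O(1)}$ of the remaining pairs. Altogether we need $\rho^{O(1)}$ clusters and $\rho^{O(1)}b$ rails. These are available when the constant $a$ of Appendix B is large.

Assign to each pair its two paths in $\mathcal L$, its two rungs in $C_1$, its home rails, its two rungs to the rails of the phase in which it is joined, and the rails and rungs of its path in the expander. Their union is connected, so it contains a path joining the pair, with all inner vertices in $H$. Nothing is assigned to two pairs.

The paths of $\mathcal L$ and the free rails form one disjoint family, and the rungs form another. Hence every vertex lies on at most two of the joining paths. □
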